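# Sample size thresholds for sparse differential association in two contingency tables under power links

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghoreishi and Wu bounded the risk of estimating a sparse difference between the association structures of two contingency tables, measured on the scale of a link function. Their bounds grow with the number of categories. We show that the unavoidable part of this growth depends discontinuously on the link. Consider $I\times I$ tables with cell probabilities within a constant factor of uniform, a fixed sparsity radius and a densely sampled second table. For the link $x^\lambda$ and least favourable orthonormal scores, let $I^\gamma$ be the critical size of the first sample for consistent estimation. We prove that $\gamma=0$ for the identity and the logarithm, $\gamma=2/3$ for the square root, $1-1/r\le\gamma\le1-1/(4r+4)$ for the $r$th root, and $\gamma=1$ for every other real power. With orthogonal polynomial scores, every power link except the identity and the logarithm needs at least order $\sqrt I$ observations, and the exponent $2/3$ remains exact under approximate sparsity.

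**Mathematics Subject Classification (2020).** 62H17, 62C20

**Keywords.** Differential association, power link, minimax lower bound, incidental parameters, sparsity

## 1. Introduction

Association in an ordinal table is commonly described through row and column scores [9]. Ghoreishi and Wu [8] apply a link $\psi$ to the cell probabilities of two tables, expand the results in orthonormal scores, and assume that the two sets of coefficients have an approximately sparse difference. Following work on correlation matrices [4], they threshold the estimated difference. Their risk bounds are uniform over all orthonormal scores and depend on the link only through a bound on $\psi'$. They give no lower bound.

We ask how far the dependence on the number of categories can be reduced. The obstacle is the row and column effects, which the sparsity assumption leaves unrestricted. With fewer observations than rows, these effects cannot be estimated. Averaging over them preserves additivity under the identity and logarithmic links, but under other power links it creates spurious association.

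For nearly uniform $I\times I$ tables, the second of which is densely sampled, the contributions are as follows.

- In the worst case over scores, the critical exponent of the first sample size is $1-1/K$. Here $K$ is a positive integer or infinity and depends only on the link.
- For the power $\lambda$, the number $K$ is finite exactly when $\lambda=0$ (the logarithm) or $\lambda=1/r$ for a positive integer $r$. It equals $3$ for the square root and has order $r$ for the $r$th root.
- Polynomial growth in $I$ is also necessary for polynomial scores, unless $\lambda\in\{0,1\}$.

The closest result known to us concerns Rényi entropy, for which integer orders above one permit polynomially fewer observations than symbols [1]. Here the exceptional powers are the reciprocals of integers. Lower bounds that match moments until large collisions appear go back to [14]. Counts of acyclic subgraphs are used for estimation in [2], and chain statistics are used in [13]. The influence of the link on eliminating fixed effects is studied for binary panels in [5, 6], and moment restrictions for networks are derived in [3]. Power transformations also occur in the association models reviewed in [11], where they act on the ratio of a cell probability to the product of its margins. We know of no earlier sample size thresholds for the parameters of [8] under general power links.

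Section 2 sets out the model and defines $K$. Section 3 states the results, and Section 4 gives two examples. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notations and definitions

We observe two independent multinomial $I\times I$ tables with sample sizes $n_1,n_2$ and cell probabilities $p_{ij1},p_{ij2}$. Put
$$x_{ij}=I^2p_{ij1},\qquad y_{ij}=I^2p_{ij2}.$$
The known scores $\mu_{\cdot k}$ and $\nu_{\cdot k'}$, $1\le k,k'\le I-1$, are orthonormal bases of the vectors with zero sum. The link is $\psi(x)=x^\lambda$ for $\lambda\ne0$ and $\psi(x)=\log x$ for $\lambda=0$. Its inverse is denoted by $f$.

For an $I\times I$ matrix $Z$, let
$$\|Z\|_1=I^{-2}\sum_{i,j}|Z_{ij}|,\qquad \|Z\|_2^2=I^{-2}\sum_{i,j}Z_{ij}^2,\qquad \|Z\|_\square=I^{-2}\max_{R,S}\Big|\sum_{i\in R,\,j\in S}Z_{ij}\Big|.$$
Limits are taken as $I\to\infty$. Constants $C$ do not depend on $I,n_1,n_2$ or the scores.

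### 2.2. Differential association structure

The target is
$$\theta_{kk'}=\frac1I\sum_{i,j}\mu_{ik}\nu_{jk'}\{\psi(x_{ij})-\psi(y_{ij})\}.$$
This is the parameter $d_{kk'}$ of [8] multiplied by $I^{2\lambda-1}$. We have
$$\psi(x_{ij})-\psi(y_{ij})=a_i+b_j+D_{ij},\qquad D_{ij}=I\sum_{k,k'}\theta_{kk'}\mu_{ik}\nu_{jk'},\tag{2.1}$$
where $a_i,b_j$ are unknown. The Euclidean norm $|\theta|$ equals $\|D\|_2$, the root mean square difference of the interactions.

### 2.3. Block models and tree moments

A *block model* has two row classes $s=1,2$ and two column classes $t=1,2$. It consists of numbers $c_{st}$ and independent bounded random effects $a_s,b_t$, such that each $c_{st}+a_s+b_t$ stays in a compact subset of the domain of $f$. Its *contrast* is
$$\vartheta=c_{11}-c_{12}-c_{21}+c_{22}.$$

Let $H$ be a tree whose edges join row vertices to column vertices, with a class assigned to every vertex. Give each vertex an independent copy of the effect of its class. The *tree moment* of $H$ is
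$$m(H)=E\prod_{uv\in H}f(c_{s(u)t(v)}+a_u+b_v).$$

The *order* $K(\lambda)$ is the least $K$ such that any two block models with equal moments for all trees with at most $K$ edges have equal contrasts. If there is no such $K$, then $K(\lambda)=\infty$.

## 3. Theoretical results

Fix $B>1$, $T\ge1$ and $0\le q<1$. Let $\mathcal U$ be the class of pairs of tables satisfying the assumption

- A) $1/B\le x_{ij},y_{ij}\le B$ for all $i,j$,

and the condition

- B) $\sum_{k,k'}|\theta_{kk'}|^q\le T$, where for $q=0$ the sum counts the nonzero terms.

Neither table needs to have a sparse association of its own. Define
$$R(\mu,\nu)=\inf_{\hat\theta}\sup_{\mathcal U}E|\hat\theta-\theta|^2,\qquad R=\sup_{\mu,\nu}R(\mu,\nu).$$
The supremum over scores is the one taken in Theorems 3.1 and 3.2 of [8].

### 3.1. Upper bounds for the risk

**Theorem 3.1.** *Suppose that $n_2/I^2\to\infty$, or that table 2 is known. Then $R\to0$ in each of the following cases:*

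*i) $n_1/I\to\infty$;*

*ii) $K=K(\lambda)<\infty$ and $n_1/(I^{1-1/K}\log I)\to\infty$.*

For comparison, bound $\psi'$ over the range allowed by A. On the present scale, the squared error bound of [8, Theorem 3.1] for one component then has order $I^4(1/n_1+1/n_2)$. Our estimators establish attainability and are not intended for computation.

### 3.2. Lower bound for the risk

**Theorem 3.2.** *Let $1\le\ell<K(\lambda)$ be an integer and let $n_1=o(I^{\ell/(\ell+1)})$. If $B$ and $T$ are sufficiently large, then $\liminf R>0$. This holds even if table 2 is known to be uniform and only $\theta_{11}$ is nonzero.*

### 3.3. The order of a power link

**Theorem 3.3.** *The order satisfies:*

*i) $K(0)=K(1)=1$;*

*ii) $K(1/2)=3$;*

*iii) $r\le K(1/r)\le4r+4$ for every integer $r\ge3$;*

*iv) $K(\lambda)=\infty$ for every other real $\lambda$.*

*Moreover, Theorem 3.2 holds for every $B>1$ and $T\ge1$ in cases ii) and iv), and in case iii) when $\ell<r$.*

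Let $\gamma(\lambda)$ be the infimum of those $\gamma>0$ for which $R\to0$, for all fixed $B,T$, when $n_1=\lceil I^\gamma\rceil$ and $n_2/I^2\to\infty$. The three theorems give
$$\gamma(\lambda)=1-\frac1{K(\lambda)}.$$

**Table 1.** Critical exponents

| Link | $\gamma$ |
|---|---|
| identity, logarithm | $0$ |
| square root | $2/3$ |
| $r$th root, $r\ge3$ | between $1-1/r$ and $1-1/(4r+4)$ |
| every other power | $1$ |

The exponents are the same under $L_1$ loss. Indeed, our estimators satisfy B, and every error vector $e$ satisfies
$$|e|\le\sum|e_{kk'}|\le\Big(\sum|e_{kk'}|^q\Big)^{1/(2-q)}|e|^{2(1-q)/(2-q)}.$$

If the coefficients of each table separately satisfy B, the second sample need not be dense. Applying Theorem 3.1 to each table against the uniform table shows that Table 1 then holds for $n_1=n_2$.

### 3.4. Orthogonal polynomial scores

The proof of Theorem 3.2 uses a first score with two values. For equally spaced polynomial scores we have the following result.

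**Theorem 3.4.** *Let $\mu,\nu$ be the orthogonal polynomial scores, and let $B>1$ and $T\ge1$. Even if table 2 is known, $\liminf R(\mu,\nu)>0$ in each of the following cases:*

*i) $\lambda\notin\{0,1\}$ and $n_1=o(I^{1/2})$, even when only the linear by linear component can differ;*

*ii) $\lambda=1/2$, $q>0$ and $n_1=o(I^{2/3})$.*

Part ii) matches Theorem 3.1 up to a logarithmic factor. We have not determined the exact value of $K(1/r)$ for $r\ge3$. For polynomial scores and $\lambda\notin\{0,1\}$, we have determined the exponent only in case ii).

## 4. Numerical examples

Take the square root link. Describe a row by the values of $\sqrt{x_{ij}}$ on the left and right halves of the table, up to a common factor. Let every row in the lower half be $(16,35)$.

In the first table, each upper row is $(4,23)$ or $(28,47)$ with equal probability. All differences equal $19$, so there is no association. In the second table, each upper row is $(20,37)$, and the contrast is $2$. Nevertheless,
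$$\frac{4^2+28^2}2=20^2,\qquad\frac{23^2+47^2}2=37^2.$$
The two tables can be distinguished only once rows begin to be sampled twice.

The reciprocal link shows a different effect. With $X_{st}=1/(c_{st}+a_s+b_t)$,
$$X_{12}X_{21}X_{22}-X_{11}X_{21}X_{22}-X_{11}X_{12}X_{22}+X_{11}X_{12}X_{21}=\vartheta\,X_{11}X_{12}X_{21}X_{22}.$$
Thus paths with three edges determine the sign of $\vartheta$. By Theorem 3.3, no finite collection of trees determines its magnitude.

## Appendix

We regard the first sample as a sequence of independent cells, and a cell as an edge between a row and a column. Under A, the quantities $a_i,b_j,D_{ij}$ in (2.1) can be taken uniformly bounded. We use two published facts.

**(F1) Regularity lemma** [12]. Given $\varepsilon>0$ and a number of colours, there is $M$ with the following property. For every colouring of the cells, the rows and the columns can each be partitioned into at most $M$ parts so that the irregular blocks cover at most $\varepsilon I^2$ cells. A block $R\times S$ is regular if, for each colour, of density $d$ in the block, every subrectangle $R'\times S'$ contains $d|R'||S'|\pm\varepsilon|R||S|$ cells of that colour.

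**(F2) Interpolation on a complete intersection** [7]. Take two coprime real polynomials in two variables, of degree at most $r$. For each common real zero, some polynomial of degree at most $2r-2$ equals one there and zero at the other common zeros.

The lower bounds rest on the next proposition.

**Proposition A.1.** *Consider two random arrays of the form $X_{ij}=f(c_{ij}+a_i+b_j)$, with deterministic $c_{ij}$, independent effects, and entries in a fixed interval $[L,BL]$, $L>0$. Suppose that $E\prod_{(i,j)\in H}X_{ij}$ is the same for both whenever the cells of $H$ form a tree with at most $\ell$ edges. Let $n=o(I^{\ell/(\ell+1)})$, and let $\bar X$ be the average entry.*

*Reweight the law of each array in proportion to $\bar X^n$, and draw $n$ observations from the table $x=X/\bar X$. Then the total variation distance between the two marginal laws of the sample tends to zero. Under both reweighted laws, $\bar X-E\bar X\to0$ in probability, where $E\bar X$ is the common mean before reweighting.*

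**Proof.** A sequence of cells $e_1,\dots,e_n$ has marginal probability
$$\frac{E\prod_kX_{e_k}}{I^{2n}E\bar X^n}.$$
Call the sequence good if its cells are distinct and form a forest with at most $\ell$ edges in each component. For a good sequence the numerator factors over the components, so it is the same for both arrays. The two laws therefore coincide conditionally on goodness.

Every row and column has probability at most $B/I$, and every cell at most $B/I^2$. Hence $\ell+1$ connected observations occur with probability at most $Cn^{\ell+1}/I^\ell$. A cycle of length $j\le\ell$, counting a repeated cell as length two, occurs with probability at most $C(n/I)^j$. Both bounds tend to zero, which proves the first assertion.

Before reweighting, the bounded differences inequality gives $P(|\bar X-E\bar X|>\epsilon)\le2e^{-\epsilon^2I/C}$. Reweighting multiplies probabilities by at most $B^n=e^{o(I)}$. □

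### Proof of Theorem 3.1

Let $\hat x,\hat y$ be the empirical versions of $x,y$, with $\hat y$ clipped to $[1/B,B]$. Then $E\|\hat y-y\|_2^2\le I^2/n_2\to0$. If table 2 is known, take $\hat y=y$. In both parts we select a pair $(x',y')\in\mathcal U$ and return its parameter $\theta'$. The loss is bounded, so bounds in probability suffice.

**Part i).** Minimize $\|x'-\hat x\|_\square+\|y'-\hat y\|_1$. Hoeffding's inequality over the $4^I$ rectangles gives $E\|\hat x-x\|_\square\le C\sqrt{I/n_1}$. Hence $\|x-x'\|_\square$ and $\|y-y'\|_1$ tend to zero in probability.

By B, $\sum|\theta_{kk'}|\le C$. Thus (2.1) expresses
$$\psi(x)-\psi(y)-\psi(x')+\psi(y')$$
as a combination of matrices $uv^\top$ with total absolute coefficient at most $C$, where $u$ and $v$ have mean square one. For a bounded matrix $Z$, truncating $u$ and $v$ at height $L$ gives
$$I^{-2}|u^\top Zv|\le4L^2\|Z\|_\square+C/L.$$
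Take $Z=x-x'$ and optimize $L$. Since $\psi$ is monotone and bi-Lipschitz on $[1/B,B]$,
$$\|x-x'\|_2^2\le CI^{-2}\Big|\sum_{i,j}Z_{ij}\{\psi(x_{ij})-\psi(x'_{ij})\}\Big|\le C\big(\|Z\|_\square^{1/3}+\|y-y'\|_1\big).$$
Finally, $|\theta-\theta'|\le C(\|x-x'\|_2+\|y-y'\|_2)$.

**Part ii).** *Step 1: estimating tree averages.* For a tree $H$ with $\ell\le K$ edges and sets of cells $E_e$, $e\in H$, put
$$m(H,E;x)=I^{-\ell-1}\sum_\iota\prod_{e\in H}x_{\iota(e)}\mathbf 1\{\iota(e)\in E_e\}.$$
The sum is over all maps $\iota$ sending row vertices to rows and column vertices to columns. An unbiased estimator from $n$ observations is $I^{\ell-1}$ times the fraction of ordered $\ell$-tuples of distinct observations that have the form $(\iota(e))_e$ with all $\iota(e)\in E_e$.

A fraction $O(n^{-j})$ of the pairs of tuples share exactly $j\ge1$ observations. The first tuple has the required form with probability $O(I^{1-\ell})$. The remaining $\ell-j$ edges of the second can be added so that each touches an earlier edge, at a cost of $O(1/I)$ each. The variance is therefore at most
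$$C\sum_{j=1}^\ell I^{j-1}n^{-j},$$
which tends to zero if $n/I^{1-1/K}\to\infty$.

Now split the sample into a large multiple of $\log I$ groups and take medians. This estimates any family of polynomially many tree averages simultaneously, to any fixed accuracy $\eta$, with probability tending to one.

*Step 2: the estimator.* Fix a small $\delta>0$ and put $\rho=\delta^{K+3}$. Below, $C$ does not depend on $\delta$.

Dropping all but the $k$ largest components of $\theta$ costs at most $T(C/\sqrt k)^{2-q}$ in squared norm. Truncating a vector $\sqrt I\mu_{\cdot j}$ or $\sqrt I\nu_{\cdot j}$ at $\pm L$ and rounding it to multiples of $1/L$ costs at most $2/L$ in mean absolute value. Take $k$ and then $L$ large, and partition rows and columns by the rounded scores of at most $2k$ components.

This gives polynomially many *score partitions*, each with at most $P=P(\delta)$ parts on either side. For any two members of $\mathcal U$, one of these partitions carries bounded block-constant matrices $\bar D,\bar D'$ with
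$$\|D-\bar D\|_1\le\delta\rho,\qquad\|D'-\bar D'\|_1\le\delta\rho.$$

Colour each cell by $\delta\lfloor\psi(\hat y_{ij})/\delta\rfloor$. There are at most $C/\delta$ colours. Apply (F1) with $\varepsilon=\rho\delta^2/P^2$, and call its blocks parent blocks. Let $\mathcal E$ consist of the intersections of a colour class, a parent block and a block of a score partition. This family has polynomial size and is independent of the first sample.

Select any $(x',y')\in\mathcal U$ such that $\|\psi(y')-\psi(\hat y)\|_1\le\delta\rho$ and every $m(H,E;x')$ with sets in $\mathcal E$ is within $\eta$ of its estimate. Here $\eta$ is chosen sufficiently small in terms of $\delta$. If there is no such pair, return zero. With probability tending to one the true pair qualifies, and we work on that event.

*Step 3: reduction to block models.* Refine the parent partition by the score partition belonging to $D$ and $D'$. Put
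$$G=|D-\bar D|+|D'-\bar D'|+|\psi(y)-\psi(\hat y)|+|\psi(y')-\psi(\hat y)|.$$
Call a refined block good if:

- its parent is regular and has sides of length at least $\delta I/M$;
- its sides are at least a fraction $\delta/P$ of the parent's sides;
- the average of $G$ over it is at most $\rho$.

Since $\|G\|_1\le4\delta\rho$, the other blocks cover at most $C\delta I^2$ cells.

For a good block $R\times S$, let $o$ be the most frequent colour of its parent and $d\ge\delta/C$ its density there. Let $E$ be the set of cells of that colour in $R\times S$. For all subrectangles,
$$\big||E\cap(R'\times S')|-d|R'||S'|\big|\le\rho|R||S|.\tag{A.1}$$

Take two row parts and two column parts whose four blocks are good. Put $c_{st}=o_{st}+\bar D_{st}$, and give the classes the empirical laws of $a_i$ and $b_j$ on these parts. Let $\tilde f$ be $f$ preceded by clipping to $J=\psi([1/B,B])$. We claim that
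$$\operatorname{ave}\prod_{e\in H}\frac{\mathbf 1_{E_e}}{d_e}\,x_e=\operatorname{ave}\prod_{uv\in H}\tilde f(c_{s(u)t(v)}+a_u+b_v)+O(\delta),\tag{A.2}$$
where each vertex ranges over its own part.

To prove this, round $a_i,b_j$ to multiples of $\delta$. On $E$, the rounded factor $\tilde f(c_{st}+a_i+b_j)$ differs from $x_{ij}$ by at most $C(\delta+G_{ij})$. This factor is constant on each of at most $C\delta^{-2}$ rectangles.

In the product of the rounded factors, replace $\mathbf 1_{E_e}$ by $d_e$, one edge at a time. When all other vertices are fixed, the other edges contribute a function of the row times a function of the column. By (A.1), each replacement therefore costs at most $C\delta^{-K-2}\rho=C\delta$. The same argument gives $\operatorname{ave}\prod_e\mathbf 1_{E_e}/d_e=1+O(\delta)$. Replacing $x$ by the rounded factors consequently costs at most $C(\delta+\delta^{-K}\rho)$. This proves (A.2).

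The same argument for one edge, with distance to $J$ in place of $\tilde f$, gives
$$E\operatorname{dist}(c_{st}+a_s+b_t,J)\le C\delta.$$
All these statements also hold for $(x',y')$, with the same colours $o_{st}$. The left side of (A.2) is $m(H,E;x)$ times a factor bounded in terms of $\delta$. For small $\eta$, the tree moments of the two clipped models thus differ by $O(\delta)$.

*Step 4: compactness.* The two contrasts differ by at most some $\omega(\delta)$ that tends to zero with $\delta$. Otherwise, weak limits along a sequence $\delta\to0$ would be block models with equal tree moments up to $K$ edges and different contrasts.

The colours cancel in the difference of the contrasts. Since $Z=D-D'$ has zero row and column sums,
$$Z_{ij}=\operatorname{ave}_{i',j'}(Z_{ij}-Z_{ij'}-Z_{i'j}+Z_{i'j'}).$$
Hence $|\theta-\theta'|^2\le C\|Z\|_1\le C\{\omega(\delta)+\delta\}$. All bounds are uniform in the scores, and $\delta$ is arbitrary. □

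### Proof of Theorem 3.2

Here $\lambda\ne0$, by Theorem 3.3 i). Take two block models with equal moments up to $\ell$ edges and different contrasts. Assign the first $\lfloor I/2\rfloor$ rows and columns to class 1 and the others to class 2, and draw their effects independently. Let $\mu_{\cdot1}=\nu_{\cdot1}$ be the centred and normalized indicator of class 1, and let $y\equiv1$.

For $x=X/\bar X$, the only possibly nonzero component is
$$\theta_{11}=\bar X^{-\lambda}\vartheta\,\pi(1-\pi),\qquad\pi=\lfloor I/2\rfloor/I.$$
These pairs belong to $\mathcal U$ if $B$ and $T$ are large. By Proposition A.1, the two priors give asymptotically indistinguishable samples, while $\theta_{11}$ concentrates near two values at a distance bounded below. The Bayes risk of their equal mixture is therefore bounded below. □

Call a construction *narrow* if it can make the ratio of the largest to the smallest entry arbitrarily close to one. For a narrow construction, this proof works for every $B>1$ and $T\ge1$. All the constructions below are narrow.

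### Proof of Theorem 3.3

Define
$$h_{st}(a)=Ef(c_{st}+a+b_t),\qquad g_{st}(b)=Ef(c_{st}+a_s+b).$$
Attaching a leaf of class $t$ to a row vertex of class $s$ inserts the factor $h_{st}$. A polynomial of degree $d$ in $(h_{s1},h_{s2})$ can therefore be inserted at that vertex at a cost of $d$ edges, and similarly for columns. For $\lambda>0$, these functions have positive derivative on the convex hull of the relevant support.

When bounding $K$ from above, we centre the effects and adjust $c_{st}$, which preserves the contrast. We write $\Delta_s=c_{s1}-c_{s2}$ and $\nabla_t=c_{1t}-c_{2t}$, so that $\vartheta=\Delta_1-\Delta_2=\nabla_1-\nabla_2$. Primes refer to a second model with the same tree moments.

**Part i).** For $\lambda=1$, the one-edge moments equal $c_{st}$ plus row and column terms. For $\lambda=0$, the same is true of their logarithms.

**Part ii), upper bound.** Let $\sigma_s^2,\tau_t^2$ be the variances of the effects. Then
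$$h_{st}(a)=(c_{st}+a)^2+\tau_t^2,\qquad h_{s1}-h_{s2}=2\Delta_sa+\text{constant}.$$
The variances of $h_{s1}$ and $g_{1t}$ show which effects are constant. Put $A_s=E[a_sh_{s1}]$ and $B_t=E[b_tg_{1t}]$. These are positive for nonconstant effects. Trees with at most three edges determine
$$\operatorname{Cov}(h_{s1}-h_{s2},h_{s1})=2\Delta_sA_s,\qquad\operatorname{Cov}(g_{1t}-g_{2t},g_{1t})=2\nabla_tB_t,$$
and
$$E\big[(h_{s1}-Eh_{s1})(c_{st}+a_s+b_t)^2(g_{1t}-Eg_{1t})\big]=2A_sB_t.$$

If all four effects are nonconstant, then $A'=\kappa A$ and $B'=B/\kappa$ for some $\kappa>0$. Thus $\vartheta'=\vartheta/\kappa$ and $\vartheta'=\kappa\vartheta$, which give $\vartheta'=\vartheta$. If all four are constant, single edges determine every $c_{st}$.

In the remaining case we may assume, by symmetry, that $\sigma_1>0$ and $\tau_2=0$. Consider any $s$ with $\sigma_s>0$. The sign of $\Delta_s$ is determined, as is
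$$\operatorname{Var}(h_{s1}-h_{s2})=4\sigma_s^2\Delta_s^2.$$
If $\Delta_s\ne0$, then $z=a_s/\sigma_s$ is a known affine function of $h_{s1}-h_{s2}$. Hence $Ez^3$, $Eh_{s2}$ and $E[zh_{s2}]$ are determined.

The two-point Gauss quadrature rule for $z$ has nodes $z_\pm$ solving $z^2-(Ez^3)z-1=0$. These nodes lie in the convex hull of the support, and the rule is exact for cubics. It therefore recovers the values $(c_{s2}+\sigma_sz_\pm)^2$ from $Eh_{s2}$ and $E[zh_{s2}]$. Their positive square roots determine $c_{s2}$ and $\sigma_s$, and then $\Delta_s$.

Thus $\Delta_s$ is determined whenever $\sigma_s>0$. Whether or not $\Delta_1$ is zero, we also recover
$$\tau_1^2=Eh_{11}-Eh_{12}-\Delta_1(2c_{12}+\Delta_1).$$
If $\sigma_2=0$, then $c_{2t}^2=Eh_{2t}-\tau_t^2$ determines $\Delta_2$. Hence $K(1/2)\le3$.

**Part ii), lower bound.** For later use we allow classes $s,t\in[1,2]$. For small $\epsilon>0$, put
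$$w_{st}=\sqrt{1+\epsilon^2(s+t)},\qquad c_{st}=\alpha w_{st}+\beta.$$
A row or column of class $s$ has effect $\beta\sigma z$, where $\sigma=\epsilon\sqrt s$ and $z$ has mean zero and variance one. Let $m_3=Ez^3$ and $v=Ez^4-1-m_3^2$. Direct expansion gives
$$Eh_{st}=(\alpha^2+\beta^2)w_{st}^2+2\alpha\beta w_{st},$$
$$h_{st}-Eh_{st}=\sigma\{2\alpha\beta w_{st}+\beta^2(2+\sigma m_3)\}z+\beta^2\sigma^2(z^2-m_3z-1).$$
The last two terms are uncorrelated, and the second has variance $\beta^4\sigma^4v$. Moments with at most two edges therefore depend only on
$$\alpha^2+\beta^2,\qquad\alpha\beta,\qquad\beta^2(2+\sigma m_3),\qquad\beta^4v.$$

In the first model take $(\alpha,\beta)=(1,\kappa)$, with $z$ uniform on $\{0,\pm1,\pm2\}/\sqrt2$. Then $m_3=0$ and $v=7/10$. In the second take $(\alpha,\beta)=(\kappa,1)$ and
$$m_3=2(\kappa^2-1)/\sigma,\qquad v=7\kappa^4/10.$$
For $\kappa\ne1$ close enough to one, these moments are attained by positive weights on the same five points for all $s$, because the Vandermonde matrix is invertible.

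The four displayed quantities agree in the two models. For $s,t\in\{1,2\}$, the contrasts differ by $(\kappa-1)(w_{11}-2w_{12}+w_{22})\ne0$.

**Part iii), lower bound.** Set $b_1=b_2=a_2=0$ and
$$c_{st}=1+\vartheta\,\mathbf 1\{s=t=1\}.\tag{A.3}$$
Moments with fewer than $r$ edges are products of expectations of
$$(1+\vartheta+a_1)^{ri}(1+a_1)^{rj},\qquad i+j<r.$$

For $\vartheta\ne0$ these polynomials are linearly independent. Indeed, suppose that $Q((z+\vartheta)^r,z^r)\equiv0$ with $\deg Q<r$. For all but finitely many $z$, the numbers $(\zeta z+\vartheta)^r$ with $\zeta^r=1$ are $r$ distinct roots of $Q(\cdot,z^r)$. This forces $Q=0$.

Fix a small $\vartheta>0$. Give positive weights to finitely many points near zero at which these polynomials have full rank. A small change of $\vartheta$ can then be compensated by a small change of the weights. The total mass is preserved because the constant polynomial is included.

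**Part iii), upper bound.** Suppose that the moments agree up to $4r+4$ edges. Each $h_{st}$ is monic of degree $r$, with next coefficient $rc_{st}$.

Call a row class *resolved* if its effects in the two models have finite supports whose atoms can be paired as follows: paired atoms have equal probabilities and are singled out by the same polynomial of degree less than $2r$ in $(h_{s1},h_{s2})$. Define resolved column classes in the same way.

If both classes of a block are resolved, insert these polynomials at the ends of one edge. This gives $c_{st}+a+b=c'_{st}+a'+b'$ for paired atoms. Averaging shows that
$$c_{st}=c'_{st}\quad\text{whenever $s$ and $t$ are resolved.}\tag{A.4}$$

Call a class *small* if its support has at most $2r$ points, and *large* otherwise. For a small row class, let $Q$ be the monic polynomial whose roots are the values of $h_{s1}$. Then $EQ(h'_{s1})^2=0$, and the Lagrange polynomials of these roots have equal expectations in the two models. So a class that is small in one model is small in both, and it is resolved.

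*Case 1: both column classes are small.* Fix $s$ and suppose that $\Delta_s\ne\Delta'_s$. By symmetry between the models, assume $\Delta_s\ne0$. The maps $h=(h_{s1},h_{s2})$ and $h'$ parametrize irreducible plane curves $P=0$ and $P'=0$ of degree at most $r$. We show that the laws of $h$ and $h'$ are both carried by the common zeros of two coprime polynomials of degree at most $r$. By (F2), class $s$ is then resolved, and (A.4) gives a contradiction.

If the curves differ, use $P$ and $P'$, since $EP(h')^2=EP'(h)^2=0$.

Suppose that the curves coincide. The polynomials $h_{s1}$ and $h_{s1}-h_{s2}$ have degrees $r$ and $r-1$. Products of their powers attain every degree except $(r-1)(r-2)/2$ of them. Let $W$ be the span of those products of degree at most $r(r-1)$. Counting dimensions gives a nonzero polynomial $u(a)$ of degree less than $r(r-1)$ with $u\in W$ and $au\in W$. Thus
$$a=Q_1(h(a))/Q_2(h(a)),\qquad\deg Q_1,\deg Q_2\le r,$$
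where $Q_2$ does not vanish identically on the curve.

Put $S(a)=Q_1(h'(a))/Q_2(h'(a))$. Since the curves coincide, $h(S(a))=h'(a)$. Comparing degrees and leading coefficients gives
$$S(a)=\zeta a+\xi,\qquad\zeta^r=1,\qquad\Delta'_s=\zeta^{r-1}\Delta_s,$$
with $\zeta,\xi$ real. Hence $\zeta=-1$ and $r$ is even.

Now $h_{s1}$ is strictly convex. Let $a_0$ be its minimizer. Positivity of the derivatives on the two supports gives $a_s>a_0$ and $S(a'_s)<a_0$. The polynomial $Q_2(Q_1-a_0Q_2)$ has the same expectation in both models, so
$$E[Q_2(h)^2(a_s-a_0)]=E[Q_2(h')^2(S(a'_s)-a_0)].$$
Both sides must vanish. Thus $P$ and $Q_2$ are the required pair.

We conclude that $\Delta_s=\Delta'_s$ for both $s$. The case in which both row classes are small is symmetric.

*Case 2: some row class and some column class are large.* Let $s$ and $t_0$ be such classes. For a polynomial $Q$ of degree at most $r$, define
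$$u_Q(a)=E\big[(c_{st_0}+a+b_{t_0})^rQ(g_{1t_0}(b_{t_0}))\big].$$
The map $Q\mapsto u_Q$ is a bijection of the polynomials of degree at most $r$. Otherwise some nonzero polynomial $v$ of degree at most $r$ would satisfy $E[v(b_{t_0})Q(g_{1t_0}(b_{t_0}))]=0$ for all $Q$. Since $g_{1t_0}$ is increasing, we can choose $Q\circ g_{1t_0}$ to change sign exactly where $v$ does on the convex hull of the support. The product then has one sign and at most $r$ zeros there, which contradicts largeness.

Define the linear map $\Phi$ by $\Phi u_Q=u'_Q$. Each factor $u_Q$ costs at most $r+1$ edges, so $\Phi$ preserves expectations of products of up to four factors. Put $F_j=\Phi(a^j)$. In the second model,
$$E(F_0-1)^2=0,\qquad E(F_1F_j-F_{j+1})^2=0\quad(1\le j<r).$$
The support has more than $2r$ points, so $F_j=F_1^j$ identically. Since $\deg F_r\le r$ and the effects are centred, $F_1(a)=\zeta a$.

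For either $t$, write $h_{st}=u_Q$. The equality $E(h_{st}-u_Q)^2=0$ transfers to the second model. Hence $h'_{st}(a)=h_{st}(\zeta a)$, and $\zeta^r=1$. Also
$$E[a_sh_{s1}]=\zeta E[a'_sh'_{s1}],$$
and both expectations are positive. Thus $\zeta=1$ and $c_{st}=c'_{st}$.

This covers every block with a large row class, and by symmetry every block with a large column class. Any remaining block is covered by (A.4).

**Part iv).** Now $f(z)=z^r$, where $r=1/\lambda$ is not a positive integer. Fix $\ell$ and a small $\epsilon>0$. Use (A.3) with $0<\vartheta<\epsilon$ and finitely supported effects in $[-\epsilon,\epsilon]$. Let $\mathcal I_\vartheta$ be the ideal of real polynomial identities satisfied, for all such effects, by the moments of the trees with at most $\ell$ edges.

*The ideal does not depend on $\vartheta$.* A polynomial in tree moments is a linear combination of forest moments. Add isolated vertices so that all the forests have the same vertex set $V$, and symmetrize within each class. The polynomial becomes $E\Psi$, where
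$$\Psi=\sum_F\beta_F\prod_{uv\in F}L_{uv}^{\,r},\qquad L_{uv}=c_{s(u)t(v)}+a_u+b_v.$$
The coefficients $\beta_F$ do not depend on $\vartheta$. By polarization, as in [10], $E\Psi$ vanishes for all finitely supported laws exactly when $\Psi\equiv0$ on $[-\epsilon,\epsilon]^V$.

Suppose first that $r$ is not an integer. On a generic line through the cube, the forms $L_{uv}$ have distinct zeros. Analytic continuation around the zero of $L_{uv}$ multiplies the terms containing $uv$ by $e^{2\pi ir}\ne1$ and fixes the others. An identity $\Psi\equiv0$ therefore splits according to whether $uv$ is present. Repeating this for every edge shows that all $\beta_F$ vanish. This condition does not involve $\vartheta$.

Suppose next that $r$ is a negative integer. Then $\Psi\equiv0$ is an identity of rational functions. For a partition $\Pi$ of $V$, let $\Psi_\Pi$ collect the forests whose components are the blocks of $\Pi$. We claim that every $\Psi_\Pi$ vanishes.

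If not, take a finest partition $\Pi$ with $\Psi_\Pi\not\equiv0$. In its $j$th block, add $jL$ to every row variable and subtract $jL$ from every column variable. Factors within a block are unchanged, while factors between blocks tend to zero as $L\to\infty$. The limit of $\Psi$ is the sum of $\Psi_{\Pi'}$ over the refinements $\Pi'$ of $\Pi$. This sum equals $\Psi_\Pi$, which is a contradiction.

All forests in $\Psi_\Pi$ have the same number of edges. After the constant $1$ in (A.3) is absorbed into the row variables, $\Psi_\Pi$ is therefore homogeneous in $(\vartheta,a,b)$. If it vanishes identically for one nonzero $\vartheta$, it does so for all. In both cases we may write $\mathcal I_\vartheta=\mathcal I$.

*The contrast can be changed without changing the moments.* Fix $\vartheta_0\in(0,\epsilon)$. On a finite set of atoms, the moment vector $m(\vartheta_0,w)$ is polynomial in the weights $w$, which range over an affine space. Its ideal of relations is prime and shrinks as atoms are added. Chains of prime ideals have bounded length, so for some finite set of atoms this ideal equals $\mathcal I$.

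Let $d$ be the dimension of the quotient ring. By the Jacobian criterion, $\partial_wm(\vartheta_0,w_0)$ has rank $d$ at some $w_0$ with positive entries. The full map $(\vartheta,w)\mapsto m(\vartheta,w)$ takes values in the real zero set of $\mathcal I$, which has dimension at most $d$. It therefore has constant rank $d$ near $(\vartheta_0,w_0)$.

By the constant rank theorem, its fibre through this point is a manifold whose tangent space is the kernel of the derivative. The $w$-derivatives already span the image, so this kernel contains a vector with nonzero $\vartheta$-coordinate. The fibre thus contains a block model with positive weights and $\vartheta\ne\vartheta_0$. Since $\ell$ was arbitrary, $K(\lambda)=\infty$. □

### Proof of Theorem 3.4

**Part i).** Put $r=1/\lambda$ and $u_i=(2i-I-1)/I$, which is proportional to the linear score. For small $\sigma>0$, define
$$G(z)=\Big\{\frac{(z+\sigma)^r+(z-\sigma)^r}2\Big\}^{1/r}-z=\frac{(r-1)\sigma^2}{2z}+O(\sigma^4).$$
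The expansion is analytic near $z=1$, so the derivative of $G$ at one is nonzero. For small $\epsilon>0$, let $o_{ij}$ be the solution near one of
$$G(o_{ij})=G(1)+\epsilon u_iu_j.$$

Under the first hypothesis, set $X_{ij}=\{o_{ij}+G(1)+\epsilon u_iu_j\}^r$. Under the second, set $X_{ij}=(o_{ij}+a_i)^r$. Here $a_i=-a_{I+1-i}=\pm\sigma$, with an independent fair sign for each pair of rows. A middle row, if present, has $a_i=G(1)$.

The expected entries agree under the two hypotheses. Paired rows of $o$ are reversals of each other, so $\bar X$ is the same deterministic number under both. Take
$$x=X/\bar X,\qquad y_{ij}=(\bar X^{-\lambda}o_{ij}+\alpha)^r,$$
where the small constant $\alpha$ makes the average of $y$ equal to one.

For small $\sigma$ and $\epsilon$, all these pairs belong to $\mathcal U$. Under the second hypothesis $\theta=0$. Under the first, only $\theta_{11}$ is nonzero, and it is bounded away from zero. The two marginal laws agree on every sample in which no pair of rows is visited twice. Their total variation distance is thus at most $Cn_1^2/I\to0$.

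**Part ii).** Use the two models from the lower bound in Theorem 3.3 ii), with $s=1+i/I$, $t=1+j/I$ and $y\equiv1$.

The product of the scores of degrees $k$ and $k'$ is orthogonal to every polynomial of total degree less than $k+k'$. The binomial series for $w_{st}$ therefore gives
$$|\theta_{kk'}|\le C(4\epsilon^2)^{k+k'}$$
under both models. Since $q>0$, both A and B hold for small $\epsilon$.

The two arrays $c$ differ by $(\kappa-1)(w-1)$. The function $w$ is continuous and not additive on $[1,2]^2$, so the mean square of its interaction has a positive limit. Proposition A.1 with $\ell=2$ now gives the result, as in the proof of Theorem 3.2. □
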